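# Large Economies with Arbitrarily Many Commodities: The Existence of Walrasian Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aumann's existence theorem is held to depend on there being "many more agents than commodities", because with Bochner integrable allocations it fails in nonseparable commodity spaces. We show that this dependence disappears when allocations are aggregated by weak integrals and indirect utility is measurable. Walrasian equilibria then exist for weakly compact consumption sets in an ordered Banach space of any density. They also exist, with strictly positive integrable prices and no disposal, when consumption ranges over the whole positive cone and the commodities form an arbitrary probability space. For nonconvex preferences a saturated space of agents suffices, however many commodities there are. As a consequence, complete markets with a continuum of idiosyncratic shocks have an equilibrium in which only aggregate risk is priced, and in which the lotteries of a relaxed economy are traded as ordinary contingent commodities.

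## 1 Introduction

Aumann (1966) proved that an economy with a nonatomic space of agents and finitely many commodities has a Walrasian equilibrium. Consumption in his model ranges over the whole positive orthant, and preferences need not be convex. With infinitely many commodities, existence was obtained for convex preferences by Bewley (1991) and Khan and Yannelis (1991). Podczeck (1997) dropped convexity by strengthening nonatomicity. Saturation has since become the standard strengthening; see Lee (2013), Khan and Sagara (2016, 2017), and Jang and Lee (2020). These theorems share two restrictions. First, consumption sets are compact in a weak topology. Second, the commodity space or its predual is separable.

There is good reason to think the second restriction essential. Answering a question of Mertens, Tourky and Yannelis (2001) showed that both Aumann's existence theorem and his core equivalence theorem fail once the commodity space is too large. They called the need for many more agents than commodities his "hidden" assumption. Podczeck (2001) constructed economies without equilibria in every nonseparable Banach space and on every nonatomic space of agents. These counterexamples use Bochner integrable allocations. For the equivalence theorem the matter was reopened by Podczeck (2004) and settled by Greinecker and Podczeck (2016): with Gelfand integrable allocations in $L^\infty$, core equivalence holds for any number of commodities. An equivalence theorem, however, allows both sets to be empty. To our knowledge, the existence half of the question has remained open.

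The relaxed economies of Khan and Sagara (2016) show why it matters. Their agents buy lotteries, and one of their applications interprets agents' types as idiosyncratic shocks. If a continuum of independent lotteries or shocks is written into the state space, so that claims on them can be traded, that space is not countably generated. The economy then has at least as many commodities as agents, and it lies outside all the existence theorems above.

In this paper we prove existence with no restriction on the number of commodities. The procedure is as follows.

- Allocations are only scalarly measurable, so each agent may consume in a direction of her own. Measurability is imposed on indirect utility, which registers what she can gain by doing so.
- Every point of the closed convex hull of aggregate demand involves only countably many demand selections. Up to components that vanish in the aggregate, these lie in a separable subspace.
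- Saturation convexifies demand in that subspace. The vanishing components are then restored one agent at a time, and the result is measurable however the choices are made.
- Bounds on consumption are removed by a limit argument. This step involves truncation, which destroys scalar measurability. Walras' law restores it.

Theorem 3.1 treats weakly compact consumption sets in ordered Banach spaces. Theorem 3.2 treats the model of Bewley (1972) with a measure space of agents, and removes compactness and separability together. Both cover finite, nonatomic and mixed markets. Theorem 3.3 applies the second result to arbitrarily correlated individual shocks and identifies the risks that are priced.

Examples mark the limits of these results. Equilibria may all fail to be Bochner integrable. The usual measurability condition on preferences is insufficient. For weak\* compact consumption sets in general dual spaces, the number of commodities does matter.

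## 2 Preliminaries

Throughout, $(T,\Sigma,\mu)$ is a complete probability space, $E$ is a real Banach space, and $K\subset E$ is nonempty, convex and weakly compact. Separability is not assumed unless stated.

### 2.1 Scalar Measurability

A function $f:T\to K$ is *scalarly measurable* if $\langle q,f(\cdot)\rangle$ is measurable for every $q\in E^*$. Two functions $f,g$ are *scalarly equivalent* if, for each $q$, $\langle q,f(t)\rangle=\langle q,g(t)\rangle$ outside a null set that may depend on $q$.

Let $f$ be scalarly measurable. By separation, its weak averages over sets of positive measure belong to $K$. The Dunford–Pettis–Phillips theorem (Diestel and Uhl 1977, Section III.2) gives a Bochner density to a vector measure whose averages lie in $K$. This yields the following classical fact.

**Lemma 2.1.** *Every scalarly measurable $f:T\to K$ is scalarly equivalent to a separably valued, strongly measurable $\bar f:T\to K$.*

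The Pettis integral $\int f\,d\mu$ equals the Bochner integral of $\bar f$. An agent need not be indifferent between $f(t)$ and $\bar f(t)$, so the two cannot be identified in an economy.

Write $s(q,C)=\sup_{x\in C}\langle q,x\rangle$. A multifunction $F:T\twoheadrightarrow K$ is *scalarly measurable* if $s(q,F(\cdot))$ is measurable for every $q\in E^*$. Its integral $\int F\,d\mu$ is the set of integrals of its scalarly measurable selectors.

**Proposition 2.1** (Cascales, Kadets and Rodríguez 2010). *A scalarly measurable multifunction with nonempty weakly compact values in a Banach space has a scalarly measurable selector.*

### 2.2 The Aggregation Principle in Saturated Measure Spaces

A finite measure space is *saturated* if the $L^1$-space of every subset of positive measure is nonseparable. We fix a measurable partition
$$T=T_0\cup T_1,$$
where $T_0$ is empty or saturated and $T_1$ is arbitrary. Convexity will be required only on $T_1$. Saturated economies have $T_1=\emptyset$. Finite economies and economies on the Lebesgue interval have $T_0=\emptyset$.

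The next statement combines the theorem of Podczeck (2008) and Sun and Yannelis (2008), applied on $T_0$, with the weak compactness theorem of Diestel (1977), applied on $T_1$.

**Proposition 2.2.** *Let $E$ be separable. Let $G:T\twoheadrightarrow K$ have a measurable graph and nonempty weakly closed values that are convex on $T_1$. Then $\int G\,d\mu$ is convex and weakly compact.*

For general vector measures in nonseparable spaces, Lyapunov's theorem requires a measure space that grows with the range space; see Khan and Sagara (2013) and Greinecker and Podczeck (2013). The integrals considered here need no such growth.

**Proposition 2.3** (aggregation principle). *Let $F:T\twoheadrightarrow K$ be scalarly measurable, with nonempty weakly closed values that are convex on $T_1$. Then $\int F\,d\mu$ is nonempty, convex and weakly compact, and*
$$s\Big(q,\int F\,d\mu\Big)=\int s(q,F(t))\,d\mu\qquad(q\in E^*).\tag{2.1}$$

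For convex-valued multifunctions, the nonseparable theory of this integral is due to Cascales, Kadets and Rodríguez (2009). The following consequence extends the exact Fatou lemma surveyed in Khan and Sagara (2017) to nonseparable spaces.

**Corollary 2.1.** *Let $f_n:T\to K$ be scalarly measurable, and let $z$ be a weak cluster point of $(\int f_n\,d\mu)$. There is a scalarly measurable $f:T\to K$ with $\int f\,d\mu=z$ such that $f(t)$ is a weak cluster point of $(f_n(t))$ for $t\in T_0$, and lies in the closed convex hull of these cluster points for $t\in T_1$.*

### 2.3 Integrals of Nonnegative Bundles

Let $(\Omega,\mathcal F,\nu)$ be any probability space. A $\sigma$-finite measure can be replaced by an equivalent probability. For nonnegative measurable $q,x$, put $\langle q,x\rangle=\int qx\,d\nu\in[0,\infty]$. Numbers also denote constant functions, and $[0,n]$ denotes an order interval. On $[0,n]$ the weak\* topology of $L^\infty(\nu)$ coincides with the weak topology of $L^2(\nu)$.

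An *assignment* is a map $f:T\to L^1_+(\nu)$ such that $\langle q,f(\cdot)\rangle$ is measurable for every $q\in L^\infty_+(\nu)$ and $\int\|f(t)\|_1\,d\mu<\infty$. Its integral is the $\nu$-density of the finite measure $B\mapsto\int\langle 1_B,f(t)\rangle\,d\mu$. By monotone convergence,
$$\Big\langle q,\int f\,d\mu\Big\rangle=\int\langle q,f(t)\rangle\,d\mu\qquad(q\in L^1_+(\nu)).$$
For assignments with values in $[0,n]$, this is both the Gelfand integral in $L^\infty(\nu)$ and the Pettis integral in $L^2(\nu)$.

## 3 Large Economies with Arbitrarily Many Commodities

### 3.1 Existence of Walrasian Equilibria with Weakly Compact Consumption Sets

Let $E$ be ordered by a closed convex cone $E_+\ne E$ with nonempty interior. Agent $t$ has a consumption set $X(t)$, a utility function $u(t,\cdot):X(t)\to\mathbb R$, and an endowment $\omega(t)$. Her indirect utility is
$$v(t,q,r)=\max\{u(t,x)\mid x\in X(t),\ \langle q,x\rangle\le r\},\qquad \max\emptyset=-\infty .$$

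**Assumption 3.1.**

(i) $X(t)$ is a nonempty closed convex subset of $K$.

(ii) $u(t,\cdot)$ is weakly upper semicontinuous, and it is quasiconcave for $t\in T_1$.

(iii) $v(\cdot,q,r)$ is measurable for every $q\in E^*$ and $r\in\mathbb R$.

**Assumption 3.2.**

(i) $u(t,\cdot)$ is norm lower semicontinuous.

(ii) $\omega$ is scalarly measurable, $\omega(t)\in X(t)$, and $\omega(t)-z(t)\in\operatorname{int}E_+$ for some $z(t)\in X(t)$.

(iii) If $x$ maximizes $u(t,\cdot)$ on $X(t)$, then $x\ge\omega(t)$. Every other $x\in X(t)$ lies in the weak closure of $\{y\in X(t)\mid u(t,y)>u(t,x)\}$.

Apart from Assumption 3.1(iii), these conditions are familiar from Podczeck (1997) and Lee (2013). If $E$ is separable and $X(t)=X$, then Assumption 3.1(iii) follows from the measurability of each $u(\cdot,x)$, since the maximum equals the supremum over a countable dense subset of the budget set.

**Definition 3.1.** A *Walrasian equilibrium with free disposal* consists of $p\in E^*_+\setminus\{0\}$ and a scalarly measurable $f:T\to K$ such that $\int f\,d\mu\le\int\omega\,d\mu$ and, for a.e. $t$, $f(t)$ maximizes $u(t,\cdot)$ on $\{x\in X(t)\mid\langle p,x\rangle\le\langle p,\omega(t)\rangle\}$.

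**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 there exists a Walrasian equilibrium with free disposal, whatever the density of $E$.*

For separable $E$, this contains Theorem 3.1(ii) of Khan and Sagara (2016) in the case of a convex consumption set. One saturated space, such as $\{0,1\}^{\omega_1}$ with the coin-tossing measure, now serves for all commodity spaces.

The conclusion is not an automatic benefit of weak integration. If weak compactness is replaced by weak\* compactness, no space of agents is large enough.

**Example 3.1** (weak\* compact consumption sets). Given any $(T,\Sigma,\mu)$, take the commodity space $\ell^\infty(\Sigma)$, the consumption set $X=[0,4]^\Sigma$, and the endowment $\omega(t)=3/2$. For $A\in\Sigma$, put $g_A(t)=1+1_A(t)$ and $h_A(t)=2-1_A(t)$. Define
$$u(t,x)=\max\{r\ge0\mid x\ge rg(t)\text{ or }x\ge rh(t)\}.$$
Apart from quasiconcavity, Assumptions 3.1 and 3.2 hold for the weak\* topology and $q\in\ell^1(\Sigma)$.

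Suppose that a Gelfand integrable $f$ is an equilibrium allocation at some linear price. Since $g(t)+h(t)=2\omega(t)$, one of the two bundles is affordable. Hence $f(t)\ge g(t)$ or $f(t)\ge h(t)$ for a.e. $t$. It follows that $f_T+f_\emptyset\ge3$, and feasibility forces equality a.e. Thus, up to a null set, $f\ge g$ on the measurable set $B=\{f_T=2\}$ and $f\ge h$ off $B$. But then $f_B\ge2$ a.e., which is infeasible.

### 3.2 Existence of Walrasian Equilibria on the Whole Positive Cone

We now let commodities be indexed by an arbitrary probability space $(\Omega,\mathcal F,\nu)$. As in Bewley's model, the total endowment is in $L^\infty(\nu)$ and prices are in $L^1(\nu)$. The consumption set is $L^1_+(\nu)$. Example 3.2 shows that unbounded individual bundles must be admitted.

**Assumption 3.3.**

(i) $u(t,\cdot):L^1_+(\nu)\to\mathbb R$ is strictly increasing, and $u(t,x_n)\to u(t,x)$ whenever $x_n\uparrow x$.

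(ii) For every $t$ and $R>0$,
$$\varepsilon(t,R,M):=\sup_{\|x\|_1\le R}\,[u(t,x)-u(t,x\wedge M)]\to0\quad\text{as }M\to\infty .$$

(iii) $\omega$ is an assignment and $e:=\int\omega\,d\mu\in L^\infty(\nu)$. There are constants $k,c>0$ and an assignment $\omega_0\le\omega$ with values in $[0,k]$ such that $\int\omega_0\,d\mu\ge c$.

**Assumption 3.4.**

(i) $u(t,\cdot)$ is weak\* upper semicontinuous on every $[0,n]$, and it is quasiconcave for $t\in T_1$.

(ii) For all $n\in\mathbb N$, $p\in L^1_+(\nu)$ and $r\ge0$, the function
$$v_n(t,p,r)=\max\{u(t,x)\mid x\in[0,n],\ \langle p,x\rangle\le r\}$$
is measurable in $t$.

Assumption 3.3(ii) is a sublinear growth condition in the spirit of Aumann and Perles (1965). It need not hold uniformly in $t$. Assumption 3.3(iii) holds whenever endowments are uniformly bounded and $e$ is bounded away from zero. It also permits unbounded individual endowments, and no agent need have an interior one. Every quasiconcave, Mackey continuous utility satisfies Assumption 3.4(i).

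**Definition 3.2.** A *Walrasian equilibrium* consists of $p\in L^1_+(\nu)\setminus\{0\}$ and an assignment $f$ such that $\int f\,d\mu=e$ and, for a.e. $t$, $f(t)$ maximizes $u(t,\cdot)$ on $\{x\in L^1_+(\nu)\mid\langle p,x\rangle\le\langle p,\omega(t)\rangle\}$.

**Theorem 3.2.** *Let $(\Omega,\mathcal F,\nu)$ be any probability space. Under Assumptions 3.3 and 3.4 there exists a Walrasian equilibrium with $p>0$ $\nu$-a.e.*

Compared with the $L^\infty$ theorem of Khan and Sagara (2016), this assumes monotonicity and sublinear growth. It dispenses with countable generation, compact consumption sets, interior endowments and free disposal.

In the next two examples $T=[0,1]$ carries Lebesgue measure, $\omega(t)=1$, and
$$u(t,x)=\mathbb E[\theta_t\sqrt x\,],\qquad 0<\theta_t\in L^2(\nu).$$
Assumptions 3.3 and 3.4(i) hold; for the growth condition, note that $u(t,x)-u(t,x\wedge M)\le\|\theta_t1_{\{x>M\}}\|_2\sqrt R$ and $\nu(x>M)\le R/M$. By the Cauchy–Schwarz inequality, an optimal bundle at a price $p>0$ must be proportional to $\theta_t^2/p^2$. We also use the fact that a random variable on a product space depends on only countably many coordinates.

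**Example 3.2** (Bochner integrable allocations and bounded bundles do not suffice). Let the $\theta_t$ be the i.i.d., nondegenerate coordinates of a product space. By symmetry, $v_n(\cdot,p,r)$ is constant off a countable set, so Theorem 3.2 applies. Indeed, $p=1$ and $f(t)=\theta_t^2/\mathbb E\theta_t^2$ form an equilibrium.

In any equilibrium, $f(t)=\kappa\theta_t^2/p^2$ with the same $\kappa>0$ for all but countably many $t$. These bundles are at a fixed positive $L^1$-distance from one another. Hence no equilibrium allocation is Bochner integrable. If $\theta_t$ is unbounded, so is $f(t)$. Its truncations approach the same utility, so restricting consumption to $L^\infty_+(\nu)$ would leave no equilibrium with an integrable price.

**Example 3.3** (measurability). Let $(\sigma_t)$ be independent fair signs on a product space, and let $D$ be an event of probability $1/2$ determined by one further coordinate. Choose a nonmeasurable $N\subset T$ and put $\theta_t=1+\frac12 1_N(t)1_D\sigma_t$. For each fixed $x$, $u(t,x)=\mathbb E\sqrt x$ off a countable set. The usual measurability condition on preferences therefore holds.

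In an equilibrium, however, the ratio of agent $t$'s spending on $D$ to her spending on $D^c$ would be
$$\big(1+\tfrac14 1_N(t)\big)\,\frac{\mathbb E[1_D/p]}{\mathbb E[1_{D^c}/p]}$$
for all but countably many $t$. This is not measurable, so there is no equilibrium. Thus Assumption 3.4(ii) cannot be replaced by the measurability of each $u(\cdot,x)$.

Aumann's (1966) stronger requirement, that the comparison of any two assignments be measurable, is too restrictive here. It fails even for identical agents with utility $\mathbb E\sqrt x$, as one sees by comparing $1+1_N(t)\sigma_t$ with $1$.

### 3.3 Idiosyncratic Shocks and Relaxed Equilibria

Interpret $\Omega$ as the set of states, with $\ell$ goods in each state. Bundles lie in $L^1_+(\nu)^\ell$. This is the previous model with commodity set $\Omega\times\{1,\dots,\ell\}$. Agent $t$ has a shock $\xi_t$ with values in a Polish space $Z$, and a lottery device $\eta_t$ with values in $[0,1]$. Claims contingent on every event are traded. We write $\Pi(Y)$ for the probability measures on a Polish space $Y$, with the topology of weak convergence.

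**Assumption 3.5.**

(i) $t\mapsto\nu(B\cap\{\xi_t\in D\})$ is measurable for every $B\in\mathcal F$ and every Borel $D\subset Z$.

(ii) Given any random variable $q$ with values in a Polish space, $\eta_t$ is uniform and independent of $(\xi_t,q)$ for a.e. $t$.

(iii) $\omega(t)=W(t,\xi_t)$ and $u(t,x)=U(t,\operatorname{law}(x,\xi_t))$, where $W$ and $U$ are product measurable. Here $U(t,\cdot)$ is defined on the laws in $\Pi(\mathbb R^\ell_+\times Z)$ whose first marginal has finite mean.

(iv) For each $n$, $U(t,\cdot)$ is upper semicontinuous on the laws in $\Pi([0,n]^\ell\times Z)$ with second marginal $\operatorname{law}(\xi_t)$.

(v) For each $t\in T_1$, either $u(t,\cdot)$ is quasiconcave or $U(t,\cdot)$ is quasiconcave under mixtures of laws.

No independence is assumed among the shocks. If $\mu$ vanishes on points, condition (ii) is met by adjoining a factor $[0,1]^T$ to the state space and taking its coordinates as the $\eta_t$. Assumption 3.4 is not imposed. In particular, expected utility satisfies (v) without any concavity.

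The *aggregate $\sigma$-algebra* $\mathcal C\subset\mathcal F$ is generated by the null sets and the random variables
$$\int_A1_D(\xi_t)\,d\mu,\qquad A\in\Sigma,\quad D\subset Z\text{ Borel}.$$
It records the distribution of shocks within each coalition, and is a version of the Monte Carlo $\sigma$-algebra of Hammond and Sun (2008). It is trivial when the shocks are independent and $\mu$ vanishes on points. In every case it is generated, up to null sets, by one random variable $a:\Omega\to[0,1]$ (Lemma B.3).

The weak integral expresses the law of large numbers in the sense of Uhlig (1996). For market clearing in each state, we use a *Fubini extension* (Sun 2006). This is a probability space extending the product of $T$ and $\Omega$ on which Fubini's theorem remains valid.

**Theorem 3.3.** *Suppose that Assumptions 3.3 and 3.5 hold.*

*(i) There is a Walrasian equilibrium $(p,f)$ such that $p$ is $\mathcal C$-measurable and $f(t)=\psi(t,\xi_t,a,\eta_t)$ for a product measurable $\psi$.*

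*(ii) If $(t,s)\mapsto(\xi_t(s),\eta_t(s))$ is measurable on a Fubini extension, then this equilibrium satisfies $\int_Tf(t)(s)\,d\mu=\int_T\omega(t)(s)\,d\mu$ for $\nu$-a.e. $s$.*

*(iii) If $(p,f)$ is any Walrasian equilibrium, then so is $(\mathbb E[p\mid\mathcal C],f)$.*

Thus every equilibrium allocation is supported by prices that are actuarially fair conditional on the aggregate state. This is the principle of Malinvaud (1972), here without finitely many types, finitely many aggregate states, risk aversion or expected utility. For related economies with asymmetric information on Fubini extensions, see Qiao, Sun and Zhang (2016).

**Example 3.4** (relaxed economies). Suppose there are no shocks and $U(t,P)=\int u_0(t,x)\,dP$. Then $\mathcal C$ is trivial, and the price in Theorem 3.3(i) is a vector in $\mathbb R^\ell$. The law $\lambda(t)$ of $f(t)$ maximizes expected utility among the lotteries whose barycenter is affordable, and these barycenters integrate to $e$. So $(p,\lambda)$ is a relaxed Walrasian equilibrium in the sense of Khan and Sagara (2016), with consumption set $\mathbb R^\ell_+$. The theorem realizes it as an ordinary equilibrium in contingent commodities. Compare the equivalence of lotteries and sunspots in Kehoe, Levine and Prescott (2002).

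**Remark 3.1.** Enlarging the commodity space is essential in this example. Proposition 3.1 of the arXiv version of Khan and Sagara (2016) asserts that relaxed demand is carried by ordinary demand, but a lottery can charge bundles that are not themselves affordable. If $X=\{0,1,2\}$, $\omega=p=1$ and $u_0(x)=x^2$, then ordinary demand is $\{1\}$, whereas relaxed demand is $\frac12\delta_0+\frac12\delta_2$. We do not use that proposition.

## 4 Concluding Summary

For weakly compact consumption sets, and for commodities indexed by a $\sigma$-finite measure space, the existence of Walrasian equilibria requires no comparison between the numbers of agents and commodities. Allocations must be allowed components that vanish in the aggregate, and measurability must be imposed on what agents can attain. Saturation then replaces convexity exactly as it does in separable spaces.

Example 3.1 shows that the number of commodities matters again in general dual spaces, and we have not characterized the weak\* compact consumption sets for which it does not. We have also established market clearing state by state only for the economies of Subsection 3.3.

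## Appendix 1

### A.1 Proof of Proposition 2.3

For $q\in E^*$, let $F^q(t)$ be the set of maximizers of $q$ on $F(t)$. For $r\in E^*$, the functions
$$x\mapsto\langle r,x\rangle+j\,[\langle q,x\rangle-s(q,F(t))]$$
are weakly continuous and decrease with $j$ on the weakly compact set $F(t)$. Their maxima therefore converge to the maximum of their limit:
$$s(r,F^q(t))=\lim_j\,[s(r+jq,F(t))-j\,s(q,F(t))].$$
So $F^q$ is scalarly measurable, and it has a scalarly measurable selector by Proposition 2.1. This proves nonemptiness and (2.1).

Since $\int F\,d\mu\subset K$, it remains to show that $\int F\,d\mu$ contains each point $z$ of its norm closed convex hull. Choose scalarly measurable selectors $f_1,f_2,\dots$ of $F$ with $z\in\overline{\operatorname{co}}\{\int f_n\,d\mu\}$. The functions $\bar f_n$ of Lemma 2.1 take values in $K\cap E_0$ for some separable closed subspace $E_0$. This set is compact and metrizable in the weak topology.

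Let $G(t)$ be the weak closure of $\{\bar f_n(t)\mid n\in\mathbb N\}$ for $t\in T_0$, and its closed convex hull for $t\in T_1$. In either case $G(t)$ is the closure of the values of countably many measurable functions, so $G$ has a measurable graph. By Proposition 2.2, $z=\int g\,d\mu$ for a measurable selector $g$ of $G$.

For each $t$ separately, choose finite convex combinations such that
$$\sum_n\alpha_{jn}(t)\bar f_n(t)\to g(t)\quad\text{weakly as }j\to\infty,$$
each consisting of a single term if $t\in T_0$. Let $f(t)$ be any weak cluster point of $\sum_n\alpha_{jn}(t)f_n(t)$. Then $f(t)\in F(t)$. No measurability is required of these choices.

Fix $q\in E^*$. Outside one null set, $\langle q,f_n(t)\rangle=\langle q,\bar f_n(t)\rangle$ for all $n$, and hence $\langle q,f(t)\rangle=\langle q,g(t)\rangle$. So $f$ is scalarly measurable and $\int f\,d\mu=z$. ∎

### A.2 Proof of Corollary 2.1

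Let $F(t)$ be the set of weak cluster points of $(f_n(t))$ on $T_0$, and its closed convex hull on $T_1$. Then $s(q,F(t))=\limsup_n\langle q,f_n(t)\rangle$ is measurable. Fatou's lemma gives $\langle q,z\rangle\le\int s(q,F(t))\,d\mu$ for all $q$. By Proposition 2.3 and separation, $z\in\int F\,d\mu$. ∎

### A.3 Proof of Theorem 3.1

The following lemma is also used in Appendix 2. It relies on the enlarged demand sets of Podczeck (1997), Lee (2013), and Khan and Sagara (2016).

**Lemma A.1.** *Suppose that Assumption 3.1 holds. Let $S\subset E^*$ be nonempty, convex and weak\* compact, and let $e\in K$. Let $w:T\times S\to\mathbb R$ satisfy:*

*(a) $w(\cdot,p)$ is integrable, with integral $\langle p,e\rangle$;*

*(b) $v(t,p,w(t,p))>-\infty$;*

*(c) $w(t,p_j)\to w(t,p)$ whenever a sequence $p_j\in S$ converges to $p\in S$ pointwise on $K$.*

*Then there are $p\in S$ and a scalarly measurable selector $f$ of $X$ such that*
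$$\Big\langle q,\int f\,d\mu-e\Big\rangle\le0\quad\text{for all }q\in S,\tag{A.1}$$
$$u(t,f(t))\ge u(t,x)\quad\text{whenever }x\in X(t)\text{ and }\langle p,x\rangle<w(t,p).\tag{A.2}$$

*Proof.* Define
$$\begin{aligned}
b(t,p)&=\sup\{u(t,x)\mid x\in X(t),\ \langle p,x\rangle<w(t,p)\},\\
\Gamma(t,p)&=\{x\in X(t)\mid u(t,x)\ge b(t,p)\},\\
m(t,p,q)&=\min\{\langle q,x\rangle\mid x\in\Gamma(t,p)\}.
\end{aligned}$$
The set $\Gamma(t,p)$ is weakly compact, and convex on $T_1$. It contains the demand set, which is nonempty by (b). Hence $m(t,p,p)\le w(t,p)$.

The function $b(\cdot,p)$ is measurable, being the supremum of $v(t,p,r)$ over rational $r<w(t,p)$. Moreover, $m(t,p,q)\le r$ if and only if $v(t,q,r)>-\infty$ and $v(t,q,r)\ge b(t,p)$. So $\Gamma(\cdot,p)$ is scalarly measurable. Put
$$\varphi(p,q)=\int m(t,p,q)\,d\mu-\langle q,e\rangle .$$
Then $\varphi$ is concave in $q$, and $\varphi(p,p)\le0$.

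We show that $\varphi(\cdot,q)$ is weak\* lower semicontinuous on $S$. First let a sequence $p_j$ converge to $p$ pointwise on $K$. By (c), $\liminf_jb(t,p_j)\ge b(t,p)$. Consequently every weak subsequential limit of points $x_j\in\Gamma(t,p_j)$ belongs to $\Gamma(t,p)$. The Eberlein–Šmulian theorem gives $\liminf_jm(t,p_j,q)\ge m(t,p,q)$, and Fatou's lemma gives $\liminf_j\varphi(p_j,q)\ge\varphi(p,q)$.

Now let $p$ be in the weak\* closure of $L=\{p'\in S\mid\varphi(p',q)\le r\}$. Restricted to $K$, the elements of $S$ form a pointwise compact set of continuous functions on a compact space. By Grothendieck's theorem, every point in the closure of a subset of such a set is the limit of a sequence from that subset (Floret 1980, Section 3). So some sequence in $L$ converges to $p$ pointwise on $K$, and $p\in L$.

The minimax inequality of Fan (1972) now provides $p\in S$ with $\varphi(p,q)\le0$ for all $q\in S$. By Proposition 2.3, $Y=\int\Gamma(t,p)\,d\mu$ is convex and weakly compact, and $\min_{z\in Y}\langle q,z-e\rangle=\varphi(p,q)$. The minimax theorem of Sion (1958) gives
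$$\min_{z\in Y}\max_{q\in S}\langle q,z-e\rangle=\max_{q\in S}\varphi(p,q)\le0 .$$
Take a selector $f$ of $\Gamma(\cdot,p)$ whose integral attains the minimum. ∎

**Proof of Theorem 3.1.** Fix $x_0\in\operatorname{int}E_+$. Apply Lemma A.1 with
$$S=\{p\in E_+^*\mid\langle p,x_0\rangle=1\},\qquad e=\int\omega\,d\mu,\qquad w(t,p)=\langle p,\omega(t)\rangle .$$
Every nonzero positive functional is a positive multiple of an element of $S$. So (A.1) gives $\int f\,d\mu\le e$.

By Assumption 3.2(iii) and (A.2), $\langle p,f(t)\rangle\ge\langle p,\omega(t)\rangle$ for every $t$. Integration shows that equality holds a.e.

Finally, let $x$ be affordable for $t$. For $0<\delta<1$, the bundle $(1-\delta)x+\delta z(t)$ costs strictly less than $\omega(t)$. Letting $\delta\to0$ in (A.2) and using Assumption 3.2(i), we obtain $u(t,x)\le u(t,f(t))$. ∎

## Appendix 2

### B.1 Proof of Theorem 3.2

Let $g$ be an assignment and let $f:T\to L^1_+(\nu)$ be any map, measurable or not. We say that $g$ *dominates* $f$ if, for every $q\in L^\infty_+(\nu)$,
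$$\langle q,f(t)\rangle\le\langle q,g(t)\rangle\quad\text{for a.e. }t.$$
By monotone convergence, the same then holds for every $q\in L^1_+(\nu)$. The first lemma shows how Walras' law produces measurability.

**Lemma B.1.** *Suppose that Assumption 3.3 holds. Let $p\in L^1_+(\nu)\setminus\{0\}$, and let $f$ be dominated by an assignment $g$ with $\int g\,d\mu\le e$. Suppose that, for a.e. $t$ and all $x$,*
$$\langle p,x\rangle<\langle p,\omega(t)\rangle\ \Longrightarrow\ u(t,x)\le u(t,f(t)).\tag{B.1}$$
*Then $p>0$ a.e., $f$ is an assignment, and $(p,f)$ is a Walrasian equilibrium.*

*Proof.* Put $w(t)=\langle p,\omega(t)\rangle$. Then $0<\int w\,d\mu=\langle p,e\rangle<\infty$. If $\langle p,f(t)\rangle<w(t)$, then $f(t)+\delta$ violates (B.1) for small $\delta>0$. Thus $w(t)\le\langle p,f(t)\rangle\le\langle p,g(t)\rangle$ a.e. Integrating the two outer terms gives
$$w(t)=\langle p,f(t)\rangle=\langle p,g(t)\rangle<\infty\quad\text{a.e.}\tag{B.2}$$

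If $w(t)>0$ and $x$ is affordable, apply (B.1) to $(1-1/j)x\uparrow x$. This shows that $f(t)$ is optimal. Such agents have positive measure, and $f(t)+1_{\{p=0\}}$ is affordable for them. Strict monotonicity therefore gives $p>0$ a.e. If $w(t)=0$, the budget set is $\{0\}$ and $f(t)=0$. Also, (B.2) and $p>0$ imply $\int g\,d\mu=e$.

Let $0\le q\le jp$ for some $j\in\mathbb N$. Apply domination to $q$ and to $jp-q$. By (B.2) the sum of the two inequalities is an equality, so $\langle q,f(t)\rangle=\langle q,g(t)\rangle$ a.e. For general $q\in L^\infty_+(\nu)$, use $q\wedge jp\uparrow q$. Hence $f$ is an assignment with the same integral as $g$. ∎

**Lemma B.2.** *Suppose that Assumptions 3.3 and 3.4(i) hold. Let $f_n$ be assignments, each with values in some $[0,k_n]$, such that $\|(\int f_n\,d\mu-e)^+\|_1\to0$. Then there are an assignment $g$ with $\int g\,d\mu\le e$ and a map $f$ dominated by $g$ such that*
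$$u(t,f(t))\ge\liminf_nu(t,f_n(t))\quad\text{a.e.}$$

*Proof.* **Step 1: preparation.** The sequences $\int_{T_0}f_n\,d\mu$ and $\int_{T_1}f_n\,d\mu$ are uniformly integrable. Pass to a subsequence along which both converge weakly in $L^1(\nu)$. The sum of their limits is at most $e$.

The functions $r_n(t)=\|f_n(t)\|_1$ are bounded in $L^1(\mu)$. By the theorem of Komlós (1967), we may also assume that their Cesàro means converge a.e. to a finite limit. On $T_1$, replace $f_n$ by $\frac1n\sum_{i=n+1}^{2n}f_i$, keeping the notation $f_n,r_n$. The limits of the integrals are unchanged, and by quasiconcavity $\beta(t):=\liminf_nu(t,f_n(t))$ does not decrease. We now have $\sup_nr_n(t)<\infty$ a.e. on $T_1$.

**Step 2: truncation.** Let $\bar f_n$ be given by Lemma 2.1 in $L^2(\nu)$. The map $\bar f_n\wedge M$ is strongly measurable, whereas $f_n\wedge M$ need not even be scalarly measurable. Nevertheless, for each $q\in L^\infty_+(\nu)$ and a.e. $t$,
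$$\langle q,f_n(t)\wedge M\rangle\le\langle q,\bar f_n(t)\wedge M\rangle\quad\text{for all }n,M\in\mathbb N.\tag{B.3}$$
To see this, take a countably generated $\mathcal G\subset\mathcal F$ for which $q$ and all the $\bar f_n(t)$ have measurable versions. Testing scalar equivalence on a countable algebra generating $\mathcal G$ gives $\mathbb E[f_n(t)\mid\mathcal G]=\bar f_n(t)$ for all $n$ and a.e. $t$. Then (B.3) follows from the conditional Jensen inequality.

**Step 3: construction of $g$.** Let $H$ be the Hilbert sum of countably many copies of $L^2(\nu)\times\mathbb R$, with the norm of the $M$th copy multiplied by $2^{-M}$. The strongly measurable maps
$$\Phi_n(t)=\big(\bar f_n(t)\wedge M,\ r_n(t)\wedge M\big)_{M\in\mathbb N}$$
take values in a fixed ball of $H$. Corollary 2.1, applied to any weak cluster point of their integrals, gives a scalarly measurable $\Phi=(g_M,\rho_M)_M$. Its components are nonnegative and increase with $M$. Moreover,
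$$\int g_M\,d\mu\le e,\qquad\int\rho_M\,d\mu\le\|e\|_1 .$$
By monotone convergence, $\rho=\sup_M\rho_M$ is finite a.e. After a change on a null set, $g=\sup_Mg_M$ is an assignment with $\int g\,d\mu\le e$.

**Step 4: construction of $f$.** Fix $t$ outside the null sets of Steps 1 and 3. Let $C(t)$ be the set of weak cluster points of the pairs
$$\big(\Phi_n(t),\,(f_n(t)\wedge M)_M\big),$$
with the second factor weighted in the same way. By compactness, $C(t)$ projects onto the set of cluster points of $\Phi_n(t)$. The same is true of the closed convex hulls. So we can choose $(y_M)_M$ such that $(\Phi(t),(y_M)_M)$ lies in $C(t)$ if $t\in T_0$, and in $\overline{\operatorname{co}}\,C(t)$ if $t\in T_1$. The $y_M$ increase with $M$. Put $f(t)=\sup_My_M$.

We claim that, for some finite $R$ and all $M$,
$$\|y_M\|_1\le R,\qquad u(t,y_M)+\varepsilon(t,R,M)\ge\beta(t).\tag{B.4}$$
If $t\in T_0$, the chosen point is the limit of a subsequence. Along it, $r_n(t)\wedge M\to\rho_M(t)\le\rho(t)$ for every $M$, so eventually $r_n(t)\le R:=\rho(t)+1$. Weak\* upper semicontinuity gives (B.4). If $t\in T_1$, take $R=1+\sup_nr_n(t)$. Every point of $C(t)$ then satisfies (B.4), and these conditions define a closed convex set.

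Thus $f(t)\in L^1_+(\nu)$. Monotonicity and Assumption 3.3(ii) give $u(t,f(t))\ge\beta(t)$. Set $f(t)=0$ for the remaining $t$. The inequalities (B.3) are linear and weakly closed in the pairs above, so they give $\langle q,y_M\rangle\le\langle q,g_M(t)\rangle$ for a.e. $t$. Letting $M\to\infty$ shows that $g$ dominates $f$. ∎

**Proof of Theorem 3.2.** **Step 1: bounded economies.** For an integer $n\ge\max\{2,\|e\|_\infty\}$, take $E=L^2(\nu)$, $X(t)=K=[0,n]$, and
$$S_n=\{p\in[0,n]\mid\|p\|_1=1\},\qquad w(t,p)=\langle p,\omega(t)\rangle .$$
By monotonicity, for $q\in L^2(\nu)$ we have $v(t,q,r)=v_n(t,q^+,r+n\|q^-\|_1)$ if the last argument is nonnegative, and $v(t,q,r)=-\infty$ otherwise. So Assumption 3.1 holds. Conditions (a) and (b) of Lemma A.1 are immediate. Condition (c) holds because $S_n$ is uniformly bounded and $\omega(t)$ is integrable.

We obtain $p_n\in S_n$ and an assignment $f_n$ with values in $[0,n]$ satisfying (A.1) and (A.2). Taking $q=1$ in (A.1) gives $\int\|f_n(t)\|_1\,d\mu\le\|e\|_1$. For $0\le q\le1$, a positive multiple of $q+2/n$ lies in $S_n$. It follows that
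$$\Big\|\Big(\int f_n\,d\mu-e\Big)^+\Big\|_1\le\frac2n\|e\|_1 .$$

**Step 2: passage to the limit.** The biting lemma (Brooks and Chacon 1980) applies to any bounded sequence in $L^1(\nu)$. It gives a subsequence, a function $p\in L^1_+(\nu)$, and increasing sets $\Omega_j$ with $\nu(\Omega_j)\to1$, such that $p_n1_{\Omega_j}\to p1_{\Omega_j}$ weakly in $L^1(\nu)$ for each $j$. It takes the place of the Yosida–Hewitt decomposition in Bewley (1972). Let $f,g$ be given by Lemma B.2 for this subsequence.

For $x\in L^1_+(\nu)$, put $x^j=(x\wedge j)1_{\Omega_j}$. Then $x^j\uparrow x$ and $\langle p_n,x^j\rangle\to\langle p,x^j\rangle$. Applied to $\omega(t)$, this gives
$$\liminf_n\langle p_n,\omega(t)\rangle\ge\langle p,\omega(t)\rangle .$$
If $\langle p,x\rangle<\langle p,\omega(t)\rangle$, then $\langle p_n,x^j\rangle<\langle p_n,\omega(t)\rangle$ for all large $n$. By (A.2) and Lemma B.2, $u(t,x^j)\le u(t,f(t))$. Letting $j\to\infty$ proves (B.1). By Lemma B.1, it remains only to show that $p\ne0$.

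**Step 3: the price is nonzero.** We first show that, for all $t$ and $R$,
$$\bar u(t,R):=\sup_{\|x\|_1\le R}u(t,x)<\sup_{m\in\mathbb N}u(t,m).\tag{B.5}$$
Take a maximizing sequence $(x_i)$ such that $x_i\wedge M$ converges weak\* to some $y_M$ for every $M$. Then $y=\sup_My_M$ has norm at most $R$. Assumptions 3.3(ii) and 3.4(i) give $u(t,y)\ge\bar u(t,R)$. Now (B.5) follows from
$$u(t,y)<u(t,y+1)=\lim_mu(t,(y+1)\wedge m)\le\sup_mu(t,m).$$

Suppose that $p=0$. The function $\langle p_n,\omega_0(\cdot)\rangle$ takes values in $[0,k]$ and has integral at least $c$. It is therefore at least $c/2$ on a set of measure at least $c/(2k)$. With $R=4k\|e\|_1/c$, Markov's inequality shows that the set
$$\{t\mid\langle p_n,\omega_0(t)\rangle\ge c/2,\ \|f_n(t)\|_1\le R\}$$
has measure at least $c/(4k)$. Some $t$ belongs to infinitely many of these sets.

For fixed $m$ and $j$, we have $\langle p_n,m1_{\Omega_j}\rangle\to0$. So (A.2) gives $u(t,m1_{\Omega_j})\le\bar u(t,R)$ for this $t$. Letting $j\to\infty$ yields $u(t,m)\le\bar u(t,R)$ for all $m$, contrary to (B.5). ∎

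### B.2 Proof of Theorem 3.3

**Lemma B.3.** *Up to null sets, $\mathcal C$ is generated by a random variable $a:\Omega\to[0,1]$. For each $q\in L^1_+(\nu)$, the measures $q\,d\nu$ and $\mathbb E[q\mid\mathcal C]\,d\nu$ have the same image under $(\xi_t,a,\eta_t)$ for a.e. $t$.*

*Proof.* By Assumption 3.5(i), $t\mapsto1_D(\xi_t)$ is an assignment. By Lemma 2.1, its integrals over the sets $A\in\Sigma$ lie in a separable subspace of $L^2(\nu)$. As $D$ ranges over a countable algebra generating the Borel sets, these integrals are therefore measurable for a countably generated sub-$\sigma$-algebra of $\mathcal C$. The monotone class theorem extends this to all Borel $D$. This gives $a$.

Let $D\subset Z$ and $D'\subset[0,1]$ be Borel. For every $A\in\Sigma$,
$$\int_A\mathbb E[q\,1_{D'}(a)1_D(\xi_t)]\,d\mu=\mathbb E\Big[q\,1_{D'}(a)\int_A1_D(\xi_t)\,d\mu\Big].$$
The right side is unchanged when $q$ is replaced by $\mathbb E[q\mid\mathcal C]$. Hence so is the integrand on the left, for a.e. $t$. Using countably many pairs $(D,D')$, we see that the two images under $(\xi_t,a)$ agree for a.e. $t$. By Assumption 3.5(ii), applied to $(q,a)$, adjoining $\eta_t$ forms the product of each image with Lebesgue measure. ∎

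Discard a null set of agents so that $\eta_t$ is uniform and independent of $(\xi_t,a)$ for every $t$. Let $\alpha$ be the law of $a$, and let $m_t$ be the law of $(\xi_t,a)$. By Assumption 3.5(i), $t\mapsto m_t$ is measurable.

Every probability kernel into a Polish space is the image of Lebesgue measure under a jointly measurable function (Kallenberg 2002, Lemma 3.22). Together with disintegration, this gives the following fact.

**(R)** Each $\gamma\in\Pi(\mathbb R^\ell_+\times Z\times[0,1])$ with marginal $m_t$ is the law of $(\psi(\xi_t,a,\eta_t),\xi_t,a)$ for some Borel function $\psi$.

We write $U(t,\gamma)$ for the value of $U(t,\cdot)$ at the marginal of $\gamma$ on $\mathbb R^\ell_+\times Z$.

**Proof of (i).** **Step 1: the reduced economy.** Identify $L^1(\alpha)$ with the $\mathcal C$-measurable elements of $L^1(\nu)$. For $y\in L^1_+(\alpha)^\ell$, let $\Lambda(t,y)$ consist of the laws $\gamma$ with marginal $m_t$ such that
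$$\int x\,h(s)\,\gamma(dx,dz,ds)\le\int yh\,d\alpha\quad\text{for all continuous }h:[0,1]\to\mathbb R_+ .$$
Countably many $h$ suffice. By (R), we may define
$$\hat u(t,y)=\sup_{\gamma\in\Lambda(t,y)}U(t,\gamma)=\sup\{u(t,x)\mid\mathbb E[x\mid\mathcal C]\le y\}.$$
Put $\hat\omega(t)=\mathbb E[\omega(t)\mid\mathcal C]$. By Lemma B.3, $\hat\omega$ and $\omega$ are scalarly equivalent, so both have integral $e$. We check that $(\hat u,\hat\omega)$ satisfies the hypotheses of Theorem 3.2.

Suppose that $y_j\to y$ weakly in $L^1$ and $\gamma_j\in\Lambda(t,y_j)$. Let $R$ bound the norms $\|y_j\|_1$. The sequence $(\gamma_j)$ is tight. Pass to a subsequence that realizes $\limsup_jU(t,\gamma_j)$ and converges to some $\gamma$. The portmanteau theorem gives $\gamma\in\Lambda(t,y)$. Let $\gamma^M$ denote the image of $\gamma$ under truncation of $x$ at $M$. By (R), monotonicity and Assumption 3.5(iv), for all large $M$,
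$$U(t,\gamma)\ge U(t,\gamma^M)\ge\limsup_jU(t,\gamma_j^M)\ge\limsup_jU(t,\gamma_j)-\varepsilon(t,R,M).$$
Let $M\to\infty$. The case $y_j=y$ shows that the supremum defining $\hat u$ is attained and finite. The general case shows that $\hat u(t,\cdot)$ is weak\* upper semicontinuous on bounded order intervals, which are metrizable here.

Let $x$ attain $\hat u(t,y)$. All operations below are coordinatewise.

- If $y'\ge y$ and $y'\ne y$, the bundle $x+y'-y$ shows that $\hat u(t,y')>\hat u(t,y)$.
- If $y_j\uparrow y$, the bundles $xy_j/y$, with $0/0=1$, increase to $x$. Hence $\hat u(t,y_j)\to\hat u(t,y)$.
- Since $\|x\|_1\le\|y\|_1$ and $\mathbb E[x\wedge M\mid\mathcal C]\le y\wedge M$, Assumption 3.3(ii) passes to $\hat u$.
- Assumption 3.3(iii) holds with $\mathbb E[\omega_0(t)\mid\mathcal C]$ in place of $\omega_0(t)$.
- For $t\in T_1$, mixing either optimal bundles or optimal laws shows that $\hat u(t,\cdot)$ is quasiconcave.

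Finally, the indirect utility $\hat v_n(t,p,r)$ is the supremum of $U(t,\gamma)$ over those $\gamma\in\Lambda(t,n)$ whose expected cost at $p$ is at most $r$. These constraints define a product measurable set of pairs $(t,\gamma)$. The projection theorem (Castaing and Valadier 1977, Theorem III.23) gives Assumption 3.4(ii).

Theorem 3.2 now provides an equilibrium $(p,g)$ of the reduced economy.

**Step 2: return to the original economy.** By the projection theorem, $\hat u(t,g(t))$ is measurable in $t$. So the set of maximizers of $U(t,\cdot)$ on $\Lambda(t,g(t))$ has a measurable graph. It has a measurable selector $\gamma_t$ (Castaing and Valadier 1977, Theorem III.22).

Disintegrate $\mu(dt)\gamma_t(dx,dz,ds)$ with respect to $(t,z,s)$, and represent the resulting kernel by a product measurable function $\psi$. For a.e. $t$, the bundle $f(t)=\psi(t,\xi_t,a,\eta_t)$ then satisfies $\operatorname{law}(f(t),\xi_t,a)=\gamma_t$. Set $\psi=0$ for the remaining $t$. Thus, a.e.,
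$$u(t,f(t))=\hat u(t,g(t)),\qquad\mathbb E[f(t)\mid\mathcal C]\le g(t).$$
For bounded $q\ge0$, Lemma B.3 gives
$$\langle q,f(t)\rangle=\langle\mathbb E[q\mid\mathcal C],f(t)\rangle\le\langle q,g(t)\rangle\quad\text{a.e.}$$
So $g$, viewed as an assignment on $\Omega$, dominates $f$, and its integral is $e$.

If $x$ is affordable at $p$, then $\mathbb E[x\mid\mathcal C]$ is affordable in the reduced economy. Hence
$$u(t,x)\le\hat u(t,\mathbb E[x\mid\mathcal C])\le\hat u(t,g(t))=u(t,f(t)).$$
By Lemma B.1, $(p,f)$ is a Walrasian equilibrium.

**Proof of (ii).** The nonnegative processes $\psi(t,\xi_t,a,\eta_t)$ and $W(t,\xi_t)$ are measurable on the extension. The Fubini property and monotone convergence give, for every $B\in\mathcal F$,
$$\int_B\int_Tf(t)(s)\,d\mu\,d\nu=\int_T\int_Bf(t)(s)\,d\nu\,d\mu=\int_Be\,d\nu .$$
The same holds for $\omega$. So both inner integrals over $T$ equal $e(s)$ for a.e. $s$.

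**Proof of (iii).** Put $\bar p=\mathbb E[p\mid\mathcal C]$. Take any $t$ for which $f(t)$ is optimal and Lemma B.3 holds for each coordinate of $p$. Then $\langle p,\omega(t)\rangle=\langle\bar p,\omega(t)\rangle$.

Given a bundle $x$, use (R) to find a function $x'$ of $(\xi_t,a,\eta_t)$ such that $(x',\xi_t,a)$ and $(x,\xi_t,a)$ have the same law. Then
$$u(t,x')=u(t,x),\qquad\langle p,x'\rangle=\langle\bar p,x'\rangle=\langle\bar p,x\rangle .$$
If $x$ is affordable at $\bar p$, then $x'$ is affordable at $p$, and so $u(t,x)\le u(t,f(t))$. Lemma B.1, with $g=f$, completes the proof. ∎
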